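\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Ncp}{N_{\mathrm{CP}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mR}{\mathbf{R}}
\newcommand{\mT}{\mathbf{T}}\newcommand{\mY}{\mathbf{Y}}
\newcommand{\tT}{\tilde{\mathbf{T}}}
\newcommand{\mPi}{\bm{\Pi}}\newcommand{\mSi}{\bm{\Sigma}}
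\newcommand{\mGa}{\bm{\Gamma}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\bm{\xi}}\newcommand{\vph}{\bm{\phi}}
\newcommand{\vvp}{\bm{\varphi}}\newcommand{\vze}{\bm{\zeta}}

\begin{document}

\title{Compressive Identification of Active OFDM Subcarriers with a
Drifting Timing Offset:\\ A Cubic Law for the Sensing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how long a periodic sub-Nyquist sampler must observe
an OFDM signal of symbol length $N$ to identify its $K$ active subcarriers, when
it takes only $M\le\sqrt K$ measurements per block. This regime lies beyond the
limit of covariance-based support recovery with a fixed measurement matrix. We
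first show that if the sampler period equals the symbol length, so that the
timing offset is constant, then Gaussian data symbols require a number of blocks
exponential in $K/M^2$. We then show that a slightly longer period, which makes
the offset drift, removes this barrier. For $N^\epsilon\le K\le N^{1-\epsilon}$,
$3\le M\le\sqrt K$ and bounded signal-to-noise ratio $\rho$, the necessary and
sufficient number of blocks is of order $K^3\log^2N/(\rho^2M^4)$. The lower bound
holds for every measurement matrix and every period of at least one symbol, for
QAM as well as Gaussian symbols, and even when the offset is known. The upper
bound is attained in polynomial time without knowledge of the offset, the
individual subcarrier powers or the noise level. For $M\ge\log^4N$ an i.i.d.\
Gaussian matrix attains it, so only the sampler period has to be changed.
\end{abstract}

\section{Introduction}
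A cognitive radio has to find out which frequencies are occupied before it may
transmit \cite{haykin}. When the primary user employs OFDM, this means finding
the set of active subcarriers. Over a wide band one would like to do so with an
Analog-to-Information Converter (AIC) \cite{tropp10}, which applies one fixed
$M\times N$ matrix to successive blocks of $N$ Nyquist samples. The cost of
sensing then has two parts: the number $M$ of measurements per block and the
number $N_b$ of blocks. Razavi, Valkama and Cabric \cite{rvc} formulated this
problem for blocks that are misaligned with the OFDM symbols by an unknown
constant offset. For $K\le M$ active subcarriers they gave rank conditions for
the case of known support, and a greedy detector which they evaluated by
simulation. The optimal tradeoff between $M$ and $N_b$ was not addressed.

For aligned blocks it is known that the covariance of the measurements can reveal
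on the order of $M^2$ active components \cite{pal,kooch}. Fengler \emph{et al.}\
\cite{fengler} prove finite-sample guarantees up to
$K=O(M^2/\log^2(N/K))$. Covariance methods stop at order $M^2$ because they run
out of equations. Correlating $B$ consecutive blocks provides only $M^2(2B-1)$ of
them \cite{romero}, and in OFDM only adjacent blocks are correlated. There are two
familiar ways around this limit. Higher-order cumulants \cite{porat} give more
equations, but only for non-Gaussian symbols. A new independent matrix in every
block gives $N_b=\Theta((K/M)^2\log N)$ for $\log^2K\le M<K/2$ \cite{ramesh}, but
the sampler is then no longer periodic. Cyclic spectra have been reconstructed
from sub-Nyquist samples in \cite{tian,cohen}, and \cite{rvc2} tests for the
presence of a fully loaded OFDM signal with very few measurements. To our
knowledge, the sensing time of a periodic sampler with a freely chosen period has
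not been determined for $M\le\sqrt K$.

{\bf Our contribution:} We show that the timing offset, a nuisance in \cite{rvc},
supplies the missing equations once it is allowed to move. We keep the fixed
matrix and let the AIC period be $N+\delta$, so that the offset drifts by $\delta$
samples per block. We prove that the optimal number of blocks, over all matrices,
all $\delta\ge0$ and all detectors, is of order
\begin{equation}
N^\star\triangleq\frac{K^3\log^2N}{\rho^2M^4}
\label{eq:law}
\end{equation}
whenever $N^\epsilon\le K\le N^{1-\epsilon}$, $3\le M\le\sqrt K$ and the
signal-to-noise ratio (SNR) $\rho$ is bounded. In particular, three measurements
per block suffice for polynomial sensing time. With $\delta=0$ and Gaussian
symbols, every matrix needs $N^{\Omega(K/M^2)}$ blocks.

Several ingredients are borrowed. Our detector uses cyclostationary features, as
do \cite{tian,cohen}, and one of its timing rules is the cyclic prefix correlator
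of \cite{beek}. That synchronous and asynchronous sampling of a cyclostationary
process can behave very differently is known for channel capacity \cite{shlez}.
The lower bound follows the approach to Fano's inequality of \cite{yb}, and it
compares Gaussian mixtures through Hermite expansions as in \cite{wuyang}. The
main new point is that the covariance, viewed as a function of the offset, can be
as rough as a Brownian path but no rougher. This fixes the exponents in
(\ref{eq:law}).

{\bf Paper organization:} Section \ref{sec:model} sets up the model. Section
\ref{sec:effects} gives the necessary and the sufficient number of blocks. Section
\ref{sec:alg} describes the detector, first for known and then for unknown offset.
Section \ref{sec:examples} contains examples and limitations, and Section
\ref{sec:concl} concludes. The longer proofs are in the Appendices.

{\bf Notations and Mathematical Preliminaries:} Boldface is used for vectors and
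matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the
Frobenius norm. Intervals consist of integers. The $N\times N$ diagonal projection
onto the coordinates in $I\cap[0,N)$ is $\mPi_I$. The number of subcarriers is
$N_o$, and $\omega\triangleq\exp(2\pi\mathrm{i}/N_o)$. Logarithms are natural. We
use the following results.
\begin{enumerate}
\item[(P1)] \emph{Maximal large sieve} \cite{mont}. For all complex $a_t$,
\[
\sum_{j=0}^{N_o-1}\max_{e\le N}\Big|\sum_{0\le t<e}a_t\omega^{jt}\Big|^2
\le C(N+N_o)\sum_{0\le t<N}|a_t|^2 .
\]
\item[(P2)] \emph{Sampling without replacement.} The expectation of a convex
function of a sample sum is at most its value under sampling with replacement
\cite{hoeff}. If the summands are positive semidefinite $D\times D$ matrices of
norm at most $b$ and the expected sum has norm at most $\mu$, then the sum has norm
above $\lambda\ge3\mu$ with probability at most $D(3\mu/\lambda)^{\lambda/b}$
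\cite{tropp11}.
\item[(P3)] \emph{Gaussian matrices} (Hanson--Wright and Chevet inequalities
\cite{versh}). Let $\mG$ be $m\times N$ with i.i.d.\ $\mathcal N(0,1)$ entries. For
fixed complex $\mB$ and $\mQ\succeq0$, with probability at least $1-N^{-8}$,
\begin{align*}
\big|\tfrac1m\tr(\mB\mG^T\mG)-\tr\mB\big|
&\le C\|\mB\|_F\sqrt{\tfrac{\log N}{m}}+C\|\mB\|\tfrac{\log N}{m},\\
\|\mG\mQ\mG^T\|&\le C\tr\mQ+C(m+\log N)\|\mQ\| .
\end{align*}
\item[(P4)] \emph{Bernstein's inequality} \cite{versh}. A sum of independent
variables with subexponential norms $a_n$ deviates from its mean by more than
$C(t\sum a_n^2)^{1/2}+Ct\max a_n$ with probability at most $2\exp(-t)$. The
subexponential norm of a product is at most the product of the subgaussian norms.
\end{enumerate}

\section{System Model}
\label{sec:model}
An OFDM symbol has length $N=N_o+\Ncp$, where $\Ncp$ is the length of the cyclic
prefix. The active subcarriers form a set $\cS\subset[0,N_o)$ of size $K$. The
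received Nyquist-rate signal with timing offset $d\in[0,N)$ is
\begin{equation}
x(t)=\frac1{\sqrt{N_o}}\sum_{j\in\cS}\sqrt{p_j}\,s_j[\nu]\,
\omega^{j(t-d-\nu N-\Ncp)}+w(t),\qquad 0\le t-d-\nu N<N,\quad\nu\in\mathbb Z .
\end{equation}
The noise $w(t)$ is i.i.d.\ $\CN(0,\sigma^2)$. The powers satisfy
$p_j\in[p_{\min},1]$ on $\cS$, and we put $p_j=0$ elsewhere. The data symbols
$s_j[\nu]$ are i.i.d., independent of the noise, subgaussian, of unit energy, and
invariant in law under multiplication by $\mathrm i$. This covers square QAM and
$\CN(0,1)$. The SNR is $\rho\triangleq K/(N_o\sigma^2)$.

The AIC has a matrix $\mA\in\mathbb C^{M\times N}$ and period $N+\delta$, where the
integer $\delta\ge0$ is called the \emph{slip}. It delivers
\begin{equation}
\vz[n]=\mA\vx[n],\qquad \vx[n]\triangleq\big(x(n(N+\delta)+t)\big)_{t=0}^{N-1},
\qquad n=0,\ldots,N_b-1 .
\end{equation}
The offset in block $n$ is $d_n\triangleq(d-n\delta)\bmod N$. The model of
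\cite{rvc} is the case $\delta=0$.

We fix positive constants $\alpha,\epsilon,\rho_0,p_{\min}$ and the law of the
symbols, and assume throughout that
\begin{equation}
\alpha N_o\le\Ncp\le N_o,\qquad N^\epsilon\le K\le N_o/8,\qquad
M\le\sqrt K,\qquad 0<\rho\le\rho_0 .
\label{eq:standing}
\end{equation}
The positive constants $c,C$ depend only on these fixed quantities and may change
from line to line, and $N$ is sufficiently large in terms of them.

Let $\vf_j\triangleq N_o^{-1/2}(\omega^{jt})_{t=0}^{N-1}$. The $(t,t')$ entry of
$\sum_j\vf_j\vf_j^H$ is one if $t\equiv t'\pmod{N_o}$ and zero otherwise, so
\begin{equation}
\textstyle\sum_{j=0}^{N_o-1}\vf_j\vf_j^H\preceq2\mI .
\label{eq:frame}
\end{equation}
Put $\mT\triangleq\sum_jp_j\vf_j\vf_j^H$. Its entries are $r(t-t')$, where
$r(\tau)\triangleq N_o^{-1}\sum_jp_j\omega^{j\tau}$, and it satisfies
$\|\mT\|\le2$, $\tr\mT\le2K$ and $\|\mT\|_F^2\le4K$. A block with offset $e$ has
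covariance
\begin{equation}
\mR(e)=\mPi_{[0,e)}\mT\mPi_{[0,e)}+\mPi_{[e,N)}\mT\mPi_{[e,N)}+\sigma^2\mI ,
\end{equation}
which we extend $N$-periodically in $e$. Let $\tT$ have entries
$\operatorname{sgn}(t-t')\,r(t-t')$. Increasing $e$ by one moves sample $e$ from
the later symbol to the earlier one, and so adds
$\mPi_{\{e\}}\tT-\tT\mPi_{\{e\}}$ to $\mR(e)$. Hence, for $h\le N$,
\begin{equation}
\mR(e+h)-\mR(e)=\mPi_I\tT-\tT\mPi_I,\qquad I=[e,e+h)\bmod N .
\label{eq:comm}
\end{equation}

\section{Effects of a Drifting Timing Offset}
\label{sec:effects}
We begin with a limit that no choice of matrix or slip can overcome.

\begin{thm}
\label{thm:nec}
Let $\mA$, $\delta$ and $d$ be arbitrary and known. Let $\cS$ be uniformly
distributed and $p_j=1$ on $\cS$. If some detector finds $\cS$ with probability at
least $1/2$, then
\begin{equation}
N_b\ge c\,\frac{K^3\log^2(N/K)}{\rho^2M^4}.
\label{eq:nec}
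\end{equation}
If in addition $\delta=0$, then
\begin{equation}
N_b\ge c\min\Big\{\frac{(N/K)^{cK/M^2}}{\rho^2},\
\frac{K^4\log(N/K)}{\rho^4M^4}\Big\},
\label{eq:locked}
\end{equation}
and for Gaussian symbols the second entry of the minimum can be deleted.
\end{thm}

\begin{proof}
Put $\gamma\triangleq\rho M/K=M/(\sigma^2N_o)$. By (\ref{eq:standing}),
$K\gamma^2\le\rho_0^2$ and $\gamma\le\rho_0N^{-\epsilon/2}$.

\emph{Step 1: separating the symbols.} It can only help the detector to replace
$\mA$ by a matrix with $M$ orthonormal rows whose span contains the rows of $\mA$.
So assume $\mA\mA^H=\mI$. A symbol that begins $e\in[0,N+\delta)$ samples after the
start of a block meets that block in $[e,N)$ and the next block in $[0,e-\delta)$.
Either set may be empty, and the symbol meets no other block. Define
\[
\vb_j(e)\triangleq\frac2\sigma
\begin{bmatrix}\mA\mPi_{[e,N)}\vf_j\\
\omega^{j(N+\delta)}\mA\mPi_{[0,e-\delta)}\vf_j\end{bmatrix}\in\mathbb C^{2M}.
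\]
These vectors vanish for all but at most $2N$ values of $e$. Let $e_1,\ldots,e_L$
be the starting positions of the $L\le2N_b$ symbols that meet an observed block. We
give the detector the vectors
\begin{equation}
\vy_\nu=\sum_{j\in\cS}\omega^{-j(e_\nu+\Ncp)}s_j[\nu]\,\vb_j(e_\nu)+\CN(0,2\mI),
\qquad\nu=1,\ldots,L,
\label{eq:sep}
\end{equation}
which are independent given $\cS$. From them it can simulate all the $\vz[n]$.
Indeed, each half of $\frac\sigma2\vy_\nu$ is the contribution of one symbol to one
block with noise of variance $\sigma^2/2$. The detector adds the two halves that
belong to a block, or adds fresh noise if there is only one.

\emph{Step 2: a family of supports.} By (P1), applied to each row of $\mA$, the
average over $j$ of $\max_e\|\vb_j(e)\|^2$ is at most $C\gamma$. So there is a set
$\cJ$ of at least $N_o/2$ subcarriers with
\begin{equation}
\|\vb_j(e)\|^2\le C\gamma\qquad\text{for all }j\in\cJ\text{ and all }e .
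\label{eq:light}
\end{equation}
Let $k\triangleq\lfloor\eta K\rfloor$ for a small constant $\eta\le1/8$. With
probability $1-o(1)$ we have $|\cS\cap\cJ|\ge k$. In that case choose a uniform
$k$-subset $U$ of $\cS\cap\cJ$ and reveal $\cS_0\triangleq\cS\setminus U$. Given
$\cS_0$, the set $U$ is a uniform $k$-subset of
$\cJ_0\triangleq\cJ\setminus\cS_0$, and $|\cJ_0|\ge N_o/4$. Fix an $\cS_0$ for
which the conditional success probability is at least $0.4$. The detector can
simulate the subcarriers in $\cS_0$, so we may replace $\cS$ by $U$ in
(\ref{eq:sep}).

Let $\mSi_U(e)\triangleq\sum_{j\in U}\vb_j(e)\vb_j(e)^H$. By (\ref{eq:frame}) the
same sum over all $j$ has norm at most $16/\sigma^2$, and therefore
$\|\E\mSi_U(e)\|\le64\eta\rho_0$. Let $\lambda_0\le1/2$ be the constant of Lemma
\ref{lem:ng} in Appendix A, and choose $\eta\le\lambda_0/(384\rho_0)$. By (P2) and
(\ref{eq:light}), the family
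\[
\cU\triangleq\{U:\ \|\mSi_U(e)\|\le\lambda_0\text{ for all }e\}
\]
has probability at least $1-4MN2^{-c/\gamma}=1-o(1)$. From now on $U$ is uniform on
$\cU$. The success probability is still at least $1/3$, so Fano's inequality gives
\begin{equation}
I(U;\vy_1,\ldots,\vy_L)\ge\tfrac13\log|\cU|-\log2\ge ck\log(N/K).
\label{eq:fano}
\end{equation}

Given $U$, write $\vy_\nu=\vy'_\nu+\vy''_\nu$ with independent summands. Here
$\vy'_\nu\sim\CN(0,\mI+\mSi_U(e_\nu))$, while $\vy''_\nu$ is the signal term of
(\ref{eq:sep}) plus $\CN(0,\mI-\mSi_U(e_\nu))$ noise. For Gaussian symbols
$\vy''_\nu$ is $\CN(0,\mI)$ and carries no information about $U$. In general Lemma
\ref{lem:ng} gives $I(U;\vy''_\nu)\le Ck\gamma^4$. With
$\vy'\triangleq(\vy'_\nu)_\nu$, conditional independence yields
\begin{equation}
I(U;\vy_1,\ldots,\vy_L)\le I(U;\vy')+CLk\gamma^4 ,
\label{eq:split}
\end{equation}
where the last term is absent for Gaussian symbols.

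\emph{Step 3: the information in the covariances.} Regard
$\vvp_U\triangleq(\mSi_U(e_\nu))_{\nu\le L}$ as a vector in the real Euclidean space
of $L$-tuples of Hermitian matrices. Let $\mGa$ be its covariance, with eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$. Let $\tilde\vvp$ be $\vvp_U$ plus an independent
standard Gaussian vector, so that $I(U;\tilde\vvp)\le\frac12\log\det(\mI+\mGa)$. Let
$U'$ be a conditionally independent copy of $U$ given $\tilde\vvp$. The divergence
between two centered circular Gaussian laws with covariances between $\mI$ and $2\mI$
is at most the squared Frobenius distance of the covariances. By convexity of the
divergence, and by comparison with the best linear estimator,
\[
I(U;\vy'\mid\tilde\vvp)\le\E\|\vvp_U-\vvp_{U'}\|^2
=2\E\|\vvp_U-\E[\vvp_U|\tilde\vvp]\|^2\le2\sum_i\frac{\lambda_i}{1+\lambda_i}.
\]
Adding the two bounds gives
\begin{equation}
I(U;\vy')\le\frac52\sum_i\log(1+\lambda_i).
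\label{eq:logdet}
\end{equation}

We next bound the eigenvalues. Let $\mGa_1$ be the covariance of $\vvp_{\{j\}}$ for
$j$ uniform on $\cJ_0$. The sum over an unrestricted $k$-subset has covariance at
most $k\mGa_1$, and $\cU$ has probability at least $1/2$. Hence
$\mGa\preceq2k\mGa_1$, and $\tr\mGa\le CLk\gamma^2$ by (\ref{eq:light}).

The function
$F(e)\triangleq\|\mA\mPi_{[0,e)}\|_F^2+\|\mA\mPi_{[0,e-\delta)}\|_F^2$ is
nondecreasing, with values in $[0,2M]$. For an integer $q\ge1$, sort the positions
$e$ into at most $q+1$ classes according to $\lfloor qF(e)/(2M)\rfloor$. If $e$ and
$e'$ are in the same class, (\ref{eq:frame}) gives
\[
\sum_j\|\vb_j(e)-\vb_j(e')\|^2\le\frac8{\sigma^2}|F(e)-F(e')|
\le\frac{16N_o\gamma}q .
\]
We combine this with (\ref{eq:light}) and the inequality
$\|\vb\vb^H-\vb'\vb'^H\|_F\le(\|\vb\|+\|\vb'\|)\|\vb-\vb'\|$. It follows that
$\vvp_{\{j\}}$ has mean squared distance at most $CL\gamma^2/q$ from the subspace of
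tuples that are constant on each class. That subspace has dimension at most
$4M^2(q+1)\le8M^2q$, so
\begin{equation}
\sum_{i>8M^2q}\lambda_i\le CLk\gamma^2/q\qquad\text{for every }q\ge1 .
\label{eq:tail}
\end{equation}
For $i\ge16M^2$ take $q=\lfloor i/(16M^2)\rfloor$, for which the left side of
(\ref{eq:tail}) is at least $i\lambda_i/2$. For smaller $i$ use
$\lambda_i\le\tr\mGa/i$. In both cases $\lambda_i\le CLkM^2\gamma^2/i^2$. Since
$\int_0^\infty\log(1+x^2/t^2)\,dt=\pi x$ for $x\ge0$, we obtain from
(\ref{eq:logdet}) that
\begin{equation}
I(U;\vy')\le CM\gamma\sqrt{Lk}.
\label{eq:sqrt}
\end{equation}

\emph{Step 4: conclusion.} By (\ref{eq:fano}), one of the two terms on the right of
(\ref{eq:split}) is at least $ck\log(N/K)$. If it is the first, (\ref{eq:sqrt})
gives (\ref{eq:nec}). If it is the second, then $L\ge c\gamma^{-4}\log(N/K)$. This
is the second entry in (\ref{eq:locked}), and it implies (\ref{eq:nec}) because
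$K\ge\log N$ and $\rho\le\rho_0$.

When $\delta=0$ all the $e_\nu$ coincide, so $\mGa$ has rank at most $4M^2$. As
$k\gamma^2\le\rho^2$, (\ref{eq:logdet}) gives
$I(U;\vy')\le10M^2\log(1+CL\rho^2)$. Using this in place of (\ref{eq:sqrt}) gives
the first entry in (\ref{eq:locked}).
\end{proof}

To attain (\ref{eq:nec}) we use one of two random matrices. Put
$W\triangleq\lfloor\Ncp/3\rfloor$. Any row not mentioned below is ignored.
\begin{itemize}
\item \emph{Gaussian design.} The entries of $\mA$ are i.i.d.\ $\mathcal N(0,1)$.
Up to column normalization, this is the matrix simulated in \cite{rvc}. With
$m\triangleq\lfloor M/2\rfloor$, we write $\mG$ for its first $m$ rows and $\mH$ for
the next $m$.
\item \emph{Tap design.} With $m\triangleq\lfloor(M-1)/2\rfloor$, the first $m$ rows
$\mG$ have i.i.d.\ $\mathcal N(0,1)$ entries. The next $m$ rows $\mH$ select single
samples $t_1,\ldots,t_m$, drawn uniformly without replacement from $[0,W)$ and
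independently of $\mG$. One further row selects sample $t_1+N_o$.
\end{itemize}

\begin{thm}
\label{thm:suf}
There is a constant $C_1$ with the following property. Let $N_b\ge C_1N^\star$ and
$\delta=\lceil8N/N_b\rceil$. Suppose that either
\begin{enumerate}
\item $M\ge\log^4N$ and $\mA$ has the Gaussian design, or
\item $3\le M\le K^{1/4}$, $K\le N/\log^2N$ and $\mA$ has the tap design.
\end{enumerate}
Then for every $\cS$, every $d$ and all admissible powers, Algorithm \ref{alg}
returns $\cS$ with probability at least $1-N^{-2}$ over $\mA$, the symbols and the
noise.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

\begin{cor}
Assume (\ref{eq:standing}), $K\le N^{1-\epsilon}$ and $M\ge3$. Consider the smallest
$N_b$ for which some matrix, slip and detector identify a uniformly distributed
support with unit powers, with probability at least $1/2$ for every $d$. This number
lies between $cN^\star$ and $CN^\star$, whether or not the detector knows $d$.
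\end{cor}
\begin{proof}
The lower bound is (\ref{eq:nec}), since $\log(N/K)\ge\epsilon\log N$. The two cases
of Theorem \ref{thm:suf} cover all $M\ge3$, since $K^{1/4}\ge\log^4N$. Averaging over
$\cS$ and summing over $d$ shows that some fixed $\mA$ has error probability at most
$1/N$ for every $d$.
\end{proof}

The following informal count explains the exponents. One offset gives about $M^2$
covariance equations, and about $K\log N$ are needed. So about $q=K\log N/M^2$
offsets have to be told apart. Each of them receives $N_b/q$ blocks. By
(\ref{eq:comm}), adjacent covariances differ in only a fraction $1/q$ of their rows
and columns. The SNR of one differenced equation is therefore about
$N_b\rho^2/(Kq^2)$, and it reaches one at $N_b=Kq^2/\rho^2=N^\star$.

\section{Active Subcarrier Identification}
\label{sec:alg}

\subsection{Known timing offset}
The detector correlates the differences (\ref{eq:comm}) with those that a single
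subcarrier would produce. Let $h$ be the largest multiple of $\delta$ not exceeding
\[
h_0\triangleq\frac{\beta NM^2}{K\log N},
\]
where $\beta\in(0,1)$ is a constant chosen in Appendix B. Under the hypotheses of
Theorem \ref{thm:suf}, both $h_0$ and $N_bh_0/N$ tend to infinity with $N$. Hence
$\delta\le h_0$ and $h_0/2\le h\le N/\log N$. Put
$q\triangleq\lfloor N/h\rfloor-1$, and define two zones of the block,
\[
\cR\triangleq[0,W),\qquad\cP\triangleq[2W,2W+N_o).
\]
Modulo $N$, they are separated on both sides by at least $W\ge2h$ samples.

Let $d'$ be the assumed offset and $d'_n\triangleq(d'-n\delta)\bmod N$. A
\emph{sweep with start} $a\in[0,h)$ is a list of blocks $n_0,\ldots,n_q$ with
$d'_{n_l}=a+lh$. To find sweeps, cut the blocks into maximal runs on which $d'_n$
decreases. There are at least $N_b\delta/(2N)\ge4$ runs. Each run except the first
and last visits a full residue class modulo $\delta$ in $[0,N)$, and so contains
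$h/\delta$ disjoint sweeps. This gives $J$ disjoint sweeps, where
\begin{equation}
J\ge\frac{N_bh}{4N}\ge\frac{\beta C_1K^2\log N}{8\rho^2M^2}.
\label{eq:J}
\end{equation}
For a sweep with start $a$, the intervals $I_l\triangleq[a+lh,a+(l+1)h)$,
$0\le l<q$, cover $\cP$. For subcarrier $j$ define
\[
\vph_l\triangleq\mPi_{I_l\cap\cP}\vf_j,\qquad
\vu_l\triangleq\frac1m\mG\vph_l,\qquad
\vv\triangleq\begin{cases}\frac{N_o}{mW}\mH\mPi_\cR\vf_j&\text{(Gaussian design)},\\[2pt]
\frac{N_o}{m}\mH\vf_j&\text{(tap design)}.\end{cases}
\]
The matrix $\mY[n]\triangleq(\mG\vx[n])(\mH\vx[n])^H$ is computed from $\vz[n]$. The
power of subcarrier $j$ is estimated by
\begin{equation}
\hat p_j(d')\triangleq\frac1J\re\sum_{\text{sweeps}}\ \sum_{l=0}^{q-1}
\vu_l^H\big(\mY[n_{l+1}]-\mY[n_l]\big)\vv .
\label{eq:est}
\end{equation}
When $d$ is known, $j$ is declared active if $\hat p_j(d)>p_{\min}/2$.

\subsection{Unknown timing offset}
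Under a wrong $d'$, (\ref{eq:est}) need not be small for inactive subcarriers. For
the Gaussian design we show that a badly wrong $d'$ produces estimates of at most
about half the largest true power. This justifies the rule
\begin{equation}
\hat d=\arg\max_{d'}\ \max_j\ \hat p_j(d').
\label{eq:dG}
\end{equation}
For the tap design we use the cyclic prefix. Let $c_n$ be the real part of
$\vx[n]_{t_1+N_o}\overline{\vx[n]_{t_1}}$. Let $\chi(e)=0$ for
$e\in(t_1,t_1+N_o]$ and $\chi(e)=1$ otherwise, so that $\E c_n=r(0)\chi(d_n)$. We
take
\begin{equation}
\hat d=\arg\max_{d'}\sum_n\chi(d'_n)\Big(c_n-\frac{p_{\min}K}{2N_o}\Big).
\label{eq:dT}
\end{equation}

\begin{algorithm}[h]
\KwData{$\vz[0],\ldots,\vz[N_b-1]$, $\mA$, $\delta$, $K$, $p_{\min}$}
\KwResult{estimated support $\hat\cS$}
compute $\hat p_j(d')$ from (\ref{eq:est}) for all $j\in[0,N_o)$ and $d'\in[0,N)$\;
compute $\hat d$ from (\ref{eq:dG}) or (\ref{eq:dT}), according to the design\;
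$\hat\cS\leftarrow\{j:\hat p_j(\hat d)>p_{\min}/2\}$\;
\caption{Subcarrier identification from covariance differences}
\label{alg}
\end{algorithm}

The algorithm takes a number of operations polynomial in $N$ and $N_b$. It does not
use $\sigma^2$, which cancels in (\ref{eq:comm}).

\section{Examples and Analysis}
\label{sec:examples}
Table \ref{tab} evaluates the theorems at a fixed SNR. In both examples
$N^\star\gg N$, so the slip in Theorem \ref{thm:suf} is a single Nyquist sample per
block. The second example shows that the benefit of drift does not require a
sparse spectrum.

\begin{table}[h]
\centering
\caption{Number of blocks needed at a fixed SNR}
\label{tab}
\begin{tabular}{l|c|c|c}
 & $\delta=0$, Gaussian symbols & $\delta=0$, QAM & $\delta=1$, either\\ \hline
$K\approx\sqrt N$, $M=3$ & $\exp(\Omega(\sqrt N\log N))$ & $\Omega(N^2\log N)$
 & $\Theta(N^{1.5}\log^2N)$\\
$K\approx N_o/8$, $M\approx N^{0.4}$ & $\exp(\Omega(N^{0.2}))$ & $\Omega(N^{2.4})$
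 & $\Omega(N^{1.4})$ and $O(N^{1.4}\log^2N)$
\end{tabular}
\end{table}

The slip need not be tuned. For the Gaussian design, the proof uses $\delta$ only
through (\ref{eq:J}). If $\delta$ is coprime to $N$, any $N$ consecutive blocks
contain $h$ disjoint sweeps with $h=\lfloor h_0\rfloor$. So case 1 of Theorem
\ref{thm:suf} holds for every such $\delta$ once $N_b\ge\max(N,C_1N^\star)$.

The results have the following limitations. The constants are not optimized, and we
report no simulations. For $M\in\{1,2\}$ we prove only the lower bound. For $K$
proportional to $N$ the two bounds differ by a factor $\log^2N$. As in \cite{rvc},
the symbols have rectangular pulses, there is no delay spread, and each measurement
spans one symbol length. We make no claim about smoothed pulses, longer filters or
nonperiodic sampling.

\section{Conclusion}
\label{sec:concl}
We determined, up to constants, the sensing time of a periodic AIC that takes
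between $3$ and $\sqrt K$ measurements per block of a sparsely loaded OFDM signal at
bounded SNR. A constant timing offset leaves only $O(M^2)$ covariance equations, and
for Gaussian symbols the sensing time is then at least exponential in $K/M^2$. A
drifting offset provides further equations of decreasing strength, and the optimal
sensing time becomes $\Theta(K^3\log^2N/(\rho^2M^4))$. A correlation detector attains
this order without knowing the offset.

\section*{Appendix A: Non-Gaussian Symbols in Theorem \ref{thm:nec}}
\begin{lem}
\label{lem:ng}
There is a constant $\lambda_0\in(0,1/2]$, depending only on the law of the symbols,
such that $I(U;\vy''_\nu)\le Ck\gamma^4$ for every $\nu$ in Step 2 of the proof of
Theorem \ref{thm:nec}.
\end{lem}
\begin{proof}
Take real and imaginary parts and multiply by $\sqrt2$. Then $\vy''_\nu$ becomes
\[
\vy=\sum_{j\in U}\mB_j\vs_j+\mathcal N(0,\mI-\mSi)\in\mathbb R^{4M},\qquad
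\mSi\triangleq\sum_{j\in U}\mB_j\mB_j^T\preceq\lambda_0\mI .
\]
The $\vs_j\in\mathbb R^2$ are i.i.d., symmetric and subgaussian with identity
covariance, and $\|\mB_j\|_F^2\le C\gamma$ for all $j\in\cJ_0$. Let $\Lambda_U$ be the
density of $\vy$ given $U$ with respect to the standard Gaussian measure $\mathbb Q$.
For $\vze\in\mathbb C^{4M}$ put $\vu_j\triangleq\mB_j^T\vze$ and
\[
\Phi_U(\vze)\triangleq\E[\exp(\vze^T\vy-\tfrac12\vze^T\vze)\mid U]
=\prod_{j\in U}\psi(\vu_j),\qquad
\psi(\vu)\triangleq\E\exp(\vu^T\vs_j-\tfrac12\vu^T\vu).
\]
The map $\Lambda_U\mapsto\Phi_U$ sends Hermite polynomials to monomials. Their
orthogonality relations and Nelson's hypercontractive inequality \cite{janson} give
\begin{equation}
\|\Lambda_U-\Lambda_{U'}\|_{L^2(\mathbb Q)}^2
=\E_{\vze\sim\CN(0,\mI)}|\Phi_U-\Phi_{U'}|^2,\qquad
\|\Lambda_U-1\|_{L^{10}(\mathbb Q)}^2\le\E_{\vze\sim\CN(0,9\mI)}|\Phi_U-1|^2 .
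\label{eq:fock}
\end{equation}
Below, $\|\cdot\|_p$ is the $L^p$ norm under either of these two laws of $\vze$.

The function $\psi$ is entire and even, has no quadratic term, and satisfies
$|\psi(\vu)|\le\exp(C\|\vu\|^2)$. Let $\ell(\vu)\triangleq\log\psi(\vu)$ on a small
fixed ball $\|\vu\|\le c_0$, and $\ell(\vu)\triangleq0$ outside it. With
$\theta(\vu)\triangleq\min(\|\vu\|,\|\vu\|^2)$ we have, for all $\vu$,
\[
|\ell(\vu)|\le C\theta(\vu)^2,\qquad|\psi(\vu)|\le\exp(C\theta(\vu)^2),\qquad
|\ell(\vu)-\kappa(\vu)|\le C\|\vu\|^6,
\]
where $\kappa$ is a homogeneous quartic polynomial. Put
$\ell_U\triangleq\sum_{j\in U}\ell(\vu_j)$ and
$g_U^2\triangleq\sum_{j\in U}\theta(\vu_j)^2$. Both $|\Phi_U|$ and $\exp|\ell_U|$ are
at most $\exp(Cg_U^2)$, with $C$ depending only on the law of the symbols. The
function $g_U$ is $2\sqrt{\lambda_0}$-Lipschitz in $\vze$, and
$\E g_U^2\le Ck\gamma^2\le C$. By Gaussian concentration, $\exp(Cg_U^2)$ has a
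bounded eighth moment if $\lambda_0$ is small enough. This fixes $\lambda_0$.

We have $\Phi_U=\exp\ell_U$ unless $\|\vu_j\|>c_0$ for some $j\in U$. That event has
probability at most $Ck\exp(-c/\gamma)\le\gamma^{20}$. H\"older's inequality and
$|\exp a-\exp b|\le|a-b|\exp(|a|+|b|)$ now give
\begin{equation}
\|\Phi_U-\Phi_{U'}\|_2\le C\|\ell_U-\ell_{U'}\|_4+C\gamma^5,\qquad
\|\Phi_U-1\|_2\le C\|\ell_U\|_4+C\gamma^5 .
\label{eq:lin}
\end{equation}

Let $U,U'$ be independent and uniform on $\cU$. Removing the restriction to $\cU$
costs at most a factor four in the expectation of a nonnegative quantity. For fixed
$\vze$, (P2) therefore bounds $\E|\ell_U-\ell_{U'}|^4$ by $Ck^2$ times the average of
$|\ell(\vu_j)|^4\le C\|\vu_j\|^{16}$ over $\cJ_0$. Averaging over $\vze$ gives
$Ck^2\gamma^8$. By (\ref{eq:fock}) and (\ref{eq:lin}),
\begin{equation}
\E\|\Lambda_U-\Lambda_{U'}\|_{L^2(\mathbb Q)}^2\le Ck\gamma^4 .
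\label{eq:var}
\end{equation}

Next fix $U\in\cU$. Since $\kappa$ is holomorphic and $\vze$ is circular, Wick's
formula gives
\[
\Big\|\sum_{j\in U}\kappa(\vu_j)\Big\|_2^2
\le C\sum_{j,j'\in U}\|\mB_j^T\mB_{j'}\|_F^4
\le C\gamma^2\|\mSi\|_F^2\le C\gamma^2\tr\mSi\le Ck\gamma^3\le C\gamma .
\]
The $L^4$ and $L^2$ norms of a quartic polynomial in Gaussian variables are
comparable, and the sixth-order remainders have total $L^4$ norm at most
$Ck\gamma^3$. Hence $\|\ell_U\|_4\le C\sqrt\gamma$, and so
$\|\Lambda_U-1\|_{L^{10}(\mathbb Q)}\le C\sqrt\gamma$. The same bound holds for
$\bar\Lambda\triangleq\E_U\Lambda_U$, which gives
$\mathbb Q(\bar\Lambda<1/2)\le C\gamma^5$.

Finally, $I(U;\vy)=\int\E_U[\Lambda_U\log(\Lambda_U/\bar\Lambda)]\,d\mathbb Q$. The
integrand is at most $\operatorname{Var}_U(\Lambda_U)/\bar\Lambda$, and it is also at
most $\bar\Lambda\log|\cU|$. We use the first bound where $\bar\Lambda\ge1/2$ and the
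second elsewhere. With (\ref{eq:var}) this gives
$I(U;\vy)\le Ck\gamma^4+Ck\gamma^5\log N\le Ck\gamma^4$.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:suf}}
The proof rests on three lemmas. In this appendix $c$ and $C$ do not depend on
$\beta$ or $C_1$, and ``with high probability'' means with probability
$1-O(N^{-3})$. We apply (P3), and (P4) with $t=8\log N$, at most $O(N^4)$ times, so
the resulting bounds hold for all indices simultaneously with high probability.

Fix $j$, $d'$ and a start $a$, and let $\Delta\in(-N/2,N/2]$ be congruent to $d-d'$
modulo $N$. The arcs $I_l+\Delta$, taken modulo $N$, are disjoint. Put
\[
\vxi\triangleq\mH^T\vv,\qquad
\mD_l\triangleq\mPi_{I_l+\Delta}\tT-\tT\mPi_{I_l+\Delta},\qquad
\mB\triangleq\sum_l\mD_l\vxi\vph_l^H .
\]
By (\ref{eq:comm}), the inner sum in (\ref{eq:est}) has conditional mean
$\mu\triangleq\frac1m\tr(\mB\mG^T\mG)$ given $\mA$. The matrix $\mB$ is independent of
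$\mG$. The $\vph_l$ are orthogonal, with $\|\vph_l\|^2\le h/N_o$ and
$\sum_l\|\vph_l\|^2=1$. Since $|\cP|=N_o$, we also have
\begin{equation}
\vf_j^H\mPi_\cP\mT=p_j\vf_j^H .
\label{eq:orth}
\end{equation}
Let $E\triangleq\cP\cap\bigcup_l(I_l\cap(I_l+\Delta))$. If $|\Delta|<h$ and
$\vph_l\ne0$, the separation of the zones gives
\begin{equation}
I_l+\Delta\subset[W,N).
\label{eq:guard}
\end{equation}

For the tap design we need one property of the taps. Over a period,
$\sum_\tau|r(\tau)|^2\le K/N_o$, so at most $m^2N_o/K$ residues $\tau$ have
$|r(\tau)|>K/(mN_o)$. For a given $t$, the probability that $t-t_i$ is such a residue
for at least $b$ indices $i$ is at most $(Cm^3/K)^b\le(CK^{-1/4})^b$. Take
$b=\lceil16/\epsilon\rceil$ and recall that $|r|\le K/N_o$. Then with high probability
\begin{equation}
\sum_{i=1}^m|r(t-t_i)|\le CK/N\qquad\text{for all }t\in[0,N).
\label{eq:taps}
\end{equation}

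\begin{lem}
\label{lem:noise}
For both designs, with high probability
$|\hat p_j(d')-\E[\hat p_j(d')\mid\mA]|\le C/\sqrt{\beta C_1}$ for all $j$ and $d'$.
\end{lem}
\begin{proof}
We claim that, with high probability, for all $e$, $j$ and $a$,
\begin{equation}
\|\mG\mR(e)\mG^T\|\le\frac{CK}\rho,\qquad
\sum_l\|\vu_l\|^2\le\frac Cm,\qquad
\vxi^H\mR(e)\vxi\le\frac{CK}{\rho m}.
\label{eq:three}
\end{equation}
The first bound is (P3), since $\tr\mR(e)\le2K+\sigma^2N$ and
$\|\mR(e)\|\le2+\sigma^2$. The second is (P3) for $\sum_l\vph_l\vph_l^H$, which has
trace one and norm at most $2/\log N$. For the third, in the Gaussian design (P3)
gives $\|\mH\mR(e)\mH^T\|\le CK/\rho$ and $\|\vv\|^2\le C/m$. In the tap design
$\|\vv\|^2=N_o/m$, and by (\ref{eq:taps}) the absolute row sums of $\mH\mR(e)\mH^T$
are at most $CK/N+\sigma^2\le CK/(\rho N)$.

Now condition on $\mA$. With $\vu_{-1}=\vu_q=0$, block $n_l$ contributes to the double
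sum in (\ref{eq:est}) the product of $(\vu_{l-1}-\vu_l)^H\mG\vx[n_l]$ and
$\vx[n_l]^H\vxi$. Each factor is a linear form in independent subgaussian variables,
so its subgaussian norm is at most $C$ times its standard deviation. By
(\ref{eq:three}), the squared subexponential norms of these products sum to at most
$C(K/(\rho m))^2$ over one sweep.

Distinct blocks of equal parity share no OFDM symbol, so they are mutually
independent. Applying (P4) to each parity bounds the deviation by
\[
\frac{CK}{\rho m}\Big(\sqrt{\frac{\log N}J}+\frac{\log N}J\Big),
\]
and (\ref{eq:J}) completes the proof.
\end{proof}

\begin{lem}
\label{lem:G}
Let $p_{\max}\triangleq\max_jp_j$. For the Gaussian design, with high probability, for
all $j$, $d'$ and $a$,
\begin{align*}
|\mu-(1-|\Delta|/h)p_j|&\le C\sqrt\beta+o(1)&&\text{if }|\Delta|<h,\\
\re\mu&\le p_{\max}/2+C\sqrt\beta+o(1)&&\text{if }|\Delta|\ge h .
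\end{align*}
\end{lem}
\begin{proof}
We first remove the randomness of $\mG$ and $\mH$. By dyadic decomposition, the
strictly lower triangular part of $\mT$ is a sum of $\lceil\log_2N\rceil$ matrices,
each made of submatrices of $\mT$ on disjoint rows and disjoint columns. So
$\|\tT\|\le C\log N$. As the arcs are disjoint, $\mQ\triangleq\sum_l\mD_l^H\mD_l$
satisfies $\|\mQ\|\le4\|\tT\|^2\le C\log^2N$ and $\tr\mQ\le4\|\tT\|_F^2\le16K$. By
(P3),
\[
\|\mB\|_F^2\le\frac h{N_o}\vxi^H\mQ\vxi
\le\frac h{N_o}\|\mH\mQ\mH^T\|\,\|\vv\|^2
\le\frac{ChK}{Nm}\le\frac{C\beta m}{\log N}.
\]
Since $m\ge\log N$, (P3) gives $|\mu-\tr\mB|\le C\sqrt\beta$.

Put $\vg\triangleq\frac{N_o}W\mPi_\cR\vf_j$ and
$\vb^H\triangleq\sum_l\vph_l^H\mD_l$. Then $\tr\mB=\frac1m\vb^H\mH^T\mH\vg$, with
$\|\vg\|\le C$ and $\|\vb\|\le\|\mQ\|^{1/2}\le C\log N$. By (P3),
$|\tr\mB-\vb^H\vg|\le C(\log^3N/m)^{1/2}=o(1)$. The matrices $\tT$ and $\mT$ agree on
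$\cP\times\cR$, so it remains to evaluate
\begin{equation}
\vb^H\vg=\vf_j^H\mPi_E\mT\vg-\sum_l\vph_l^H\mT\mPi_{I_l+\Delta}\vg .
\label{eq:mean}
\end{equation}

\emph{Case $|\Delta|<h$.} The sum in (\ref{eq:mean}) vanishes by (\ref{eq:guard}). Put
$\vartheta\triangleq1-|\Delta|/h$ and
$y_k\triangleq\vf_j^H(\mPi_E-\vartheta\mPi_\cP)\vf_k$. By (\ref{eq:orth}) and
$\vf_j^H\vg=1$,
\[
\vb^H\vg-\vartheta p_j=\sum_kp_k\,y_k\,\vf_k^H\vg .
\]
The function $1_E-\vartheta1_\cP$ is bounded by one and sums to zero on every
$I_l\subset\cP$, so its partial sums are at most $2h$ in modulus. Write $|k-j|$ for
distance modulo $N_o$. Summation by parts gives $|y_k|\le C(1+|k-j|)h/N$, and
Parseval's identity gives $\sum_k|y_k|^2\le1$. Moreover
$|\vf_k^H\vg|\le C/(1+|k-j|)$. We use the pointwise bound on $y_k$ for
$|k-j|\le(N/h)^{2/3}$ and the Cauchy--Schwarz inequality for the other $k$. This gives
$|\vb^H\vg-\vartheta p_j|\le C(h/N)^{1/3}=o(1)$.

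\emph{Case $|\Delta|\ge h$.} Now $E$ is empty. Each term of the sum in (\ref{eq:mean})
has modulus at most $2h/W=o(1)$. We discard the terms, at most four, in which $I_l$
straddles an end of $\cP$ or $I_l+\Delta$ straddles an end of $\cR$. At most $W/h$
nonzero terms remain. In each of them $I_l\subset\cP$, and the arc $I_l+\Delta$ is an
interval $I_l-\tau\subset\cR$ for some integer $\tau$. With
$F_k\triangleq|\vf_j^H\mPi_{I_l}\vf_k|^2$ and $\theta_k\triangleq2\pi(k-j)\tau/N_o$,
such a term contributes to $\re\vb^H\vg$ the amount
\[
-\frac{N_o}W\sum_kp_kF_k\cos\theta_k
\le\frac{N_o}W\,p_{\max}\sum_kF_k\frac{1-\cos\theta_k}2\le\frac{h\,p_{\max}}{2W}.
\]
The last step holds because $\sum_kF_k=h/N_o$, while $N_o\sum_kF_k\cos\theta_k$ counts
the pairs $t,t'\in I_l$ with $t'-t\equiv\tau\pmod{N_o}$ and is thus nonnegative.
Summing over $l$ gives $\re\vb^H\vg\le p_{\max}/2+o(1)$.
\end{proof}

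\begin{lem}
\label{lem:T}
For the tap design, the following hold with high probability.
\begin{enumerate}
\item For all $j$, $a$ and $d'$ with $|\Delta|<h$, we have
$|\mu-p_j|\le C\sqrt\beta+CK|\Delta|/(mh)$.
\item The estimate (\ref{eq:dT}) has error $|\Delta|\le CN\log N/(\rho^2N_b)$.
\end{enumerate}
\end{lem}
\begin{proof}
1) The vector $\vxi$ is supported on the taps, which lie in $\cR$, and
$\vf_j^H\vxi=1$. By (\ref{eq:guard}),
$\mB=\sum_l\mPi_{I_l+\Delta}\mT\vxi\vph_l^H$. From (\ref{eq:taps}),
\[
\max_t|(\mT\vxi)_t|\le\frac{CK}{m\sqrt N},\qquad
\|\mT\vxi\|^2\le2\vxi^H\mT\vxi\le2\|\mH\mT\mH^T\|\,\|\vv\|^2\le\frac{CK}m .
\]
The rank-one terms of $\mB$ occupy disjoint rows and disjoint columns. Therefore
$\|\mB\|_F^2$ and $\|\mB\|$ are both at most $ChK/(Nm)\le C\beta m/\log N$, and (P3)
gives $|\mu-\tr\mB|\le C\sqrt\beta$. By (\ref{eq:orth}),
\[
\tr\mB=\vf_j^H\mPi_E\mT\vxi=p_j-\vf_j^H\mPi_{\cP\setminus E}\mT\vxi .
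\]
The set $\cP\setminus E$ has at most $N|\Delta|/h$ elements, and each contributes at
most $CK/(mN)$.

2) The function $\chi$ is the indicator of an arc of length $\Ncp\le N/2$ modulo $N$.
It differs from its shift by $\Delta$ on an arc of length
$b\triangleq\min(|\Delta|,\Ncp)\ge\alpha|\Delta|$. Suppose that
$|\Delta|>C_2N\log N/(\rho^2N_b)$. Then $b\ge\delta$. This is clear if $\delta=1$, and
otherwise it follows from $\delta\le16N/N_b$ and $\delta\le h$. The progression
$d-n\delta$ crosses at least $N_b\delta/(2N)$ periodic copies of the arc, with at least
$b/(2\delta)$ points in each. So $\chi(d_n)\ne\chi(d'_n)$ for
$n'\ge N_bb/(4N)\ge cC_2\rho^{-2}\log N$ blocks.

The objective in (\ref{eq:dT}) at $d$ minus its value at $d'$ is a sum over these
blocks. Every term has mean at least $p_{\min}K/(2N_o)$ and subexponential norm at most
$CK/(\rho N)$. By (P4) for each parity, the sum is nonpositive with probability at most
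$4\exp(-c\rho^2n')$. This is at most $N^{-4}$ for a large constant $C_2$, and a union
bound over $d'$ finishes the proof.
\end{proof}

We can now prove Theorem \ref{thm:suf}. Put $\varepsilon_0\triangleq p_{\min}/8$.
Choose first $\beta$ and then $C_1$ so that the terms $C\sqrt\beta$ and
$C/\sqrt{\beta C_1}$ in the lemmas are each at most $\varepsilon_0/3$. Recall that
$\E[\hat p_j(d')\mid\mA]$ is the average of $\re\mu$ over the sweeps.

For the tap design, part 2 of Lemma \ref{lem:T} and (\ref{eq:J}) show that $\hat d$
satisfies $|\Delta|/h\le CM^2/(\beta C_1K^2)$. Thus $|\Delta|<h$ and
$K|\Delta|/(mh)=o(1)$. Part 1 and Lemma \ref{lem:noise} hold for all $d'$ at once, so
they give $|\hat p_j(\hat d)-p_j|\le\varepsilon_0$ for all $j$.

For the Gaussian design, Lemmas \ref{lem:noise} and \ref{lem:G} give
$\max_j\hat p_j(d)\ge p_{\max}-\varepsilon_0$. Every $d'$ with $|\Delta|\ge h$ has
$\max_j\hat p_j(d')\le p_{\max}/2+\varepsilon_0$, which is smaller. So $\hat d$ has
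$|\Delta|<h$, and its maximality gives
$(1-|\Delta|/h)p_{\max}+\varepsilon_0\ge p_{\max}-\varepsilon_0$. Hence
$p_{\max}|\Delta|/h\le2\varepsilon_0$, and
$|\hat p_j(\hat d)-p_j|\le3\varepsilon_0$ for all $j$.

In both cases every power is estimated with error below $p_{\min}/2$, so
$\hat\cS=\cS$. The total failure probability is $O(N^{-3})\le N^{-2}$. \qed

\end{document}
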